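# Score and Cut: Parameter-free denoising with the optimal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a finite set $P$ in a metric space samples an unknown compact set $K$ and also contains outliers. Buchet, Dey, Wang and Wang gave a parameter-free algorithm that extracts a subset within Hausdorff distance $(87+16\sqrt2)\epsilon\approx109.6\,\epsilon$ of $K$. It assumes that $P$ is a uniform $\epsilon$-noisy sample at some unknown scale and stays uniform at all larger scales. We reduce the constant to $(7+\sqrt{33})/2\approx6.37$ under a weaker, local hypothesis. We prove that this constant is optimal, even under the original hypothesis, for algorithms that select a subset of $P$ from its pairwise distances.

We also answer two questions left open in that work. First, parameter-free denoising extends to adaptive samples. The constant is $4+\sqrt{11}\approx7.32$ under the local hypothesis. Under the direct adaptive analog of the original hypothesis, the best constant in $\mathbb R^D$ is $2^{\Theta(D)}$. Second, uniformity at a single scale admits no constant guarantee, even on the real line.

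## 1 Introduction

Many methods of geometric and topological inference need a sample that is close to the underlying shape in the Hausdorff distance. One outlier is enough to destroy this property. A common remedy is to estimate density through the distance to a measure [6] and to discard points where the estimate is low. The user must then choose a number $k$ of neighbors and a threshold, and good values of both depend on the unknown shape.

Buchet, Dey, Wang and Wang [3] studied how many of these choices can be removed under deterministic sampling conditions. Their algorithm Declutter takes only $k$ and has error $7\epsilon$. Their main result [3, Theorem 4.1] concerns ParfreeDeclutter, which takes no parameter and alternates decluttering and resampling for decreasing values of $k$. Its error is at most $(87+16\sqrt2)\epsilon$ if the sample is uniform at an unknown scale $k_0$ and weakly uniform at every larger scale. They left open whether a parameter-free guarantee exists for samples that adapt to a feature size. They also described a theorem assuming uniformity at $k_0$ alone as the ideal one.

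**New work.** Our algorithms compute a single score for each point, using all scales at once, and then select points by their scores. They use only distances within $P$ and run in time $O(n^2\log n)$, where $n=|P|$. We prove the following.

1. The constant $87+16\sqrt2$ can be replaced by $(7+\sqrt{33})/2$ (Theorem 4.1). No uniformity is needed at $k_0$. At larger scales, densities need only be comparable at nearby points.
2. This constant is optimal for algorithms that use only distances within $P$, already under the hypothesis of [3]. Full knowledge of the ambient space cannot bring it below $6$ (Theorem 5.1).
3. Locally uniform adaptive samples can be denoised with constant $4+\sqrt{11}$, without knowledge of the feature size (Theorem 4.1). Under the adaptive uniformity condition of [3], the best constant in $\mathbb R^D$ is exponential in $D$ (Theorems 4.4 and 5.2).
4. With uniformity at one unknown scale $k$ only, the best constant is $\Theta(k)$, which is achieved by returning the input (Theorem 5.3).

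When $k$ is given, the same method lowers the constant $7$ of Declutter to the optimal value $2+\sqrt5$.

**Remark.** The sampling conditions come from [3], which builds on [2]. The idea of rejecting a point because a better point lies within its own radius also comes from [3], and is related to the density nets of [5]. Comparing a point's density with that of its neighbors, and maximizing over neighborhood sizes, goes back to the local outlier factor [1]. Our adaptive selection rule is a finite case of Ekeland's variational principle [7]. Other work gives guarantees in statistical models, for manifolds in uniform clutter [4], for nearest neighbor anomaly scores [8], and for robust persistence tuned by Lepski's method [9]. Those results have different hypotheses. We know of no earlier improvement of the deterministic bounds in [3].

## 2 Preliminaries

Let $(\mathbb X,d)$ be a metric space, $P\subseteq\mathbb X$ a set of $n\ge2$ points, and $K\subseteq\mathbb X$ a nonempty compact set. Balls $B(x,r)$ are closed, and $\delta_H$ denotes the Hausdorff distance. For $y\in\mathbb X$ we fix a nearest point $\bar y\in K$. For $x\in K$ we fix a nearest point $\hat x\in P$. A *scale* is a power of two between $1$ and $n$.

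**Basic sampling condition.** The *$k$-distance* [6] is
$$d_k(x)=\min_{T\subseteq P,\ |T|=k}\Big(\frac1k\sum_{p\in T}d(x,p)^2\Big)^{1/2}.$$
It is $1$-Lipschitz in $x$, nondecreasing in $k$, and at least $d(x,P)$. We write $\mu_k=\min_{p\in P}d_k(p)$.

**Definition 2.1** ([3]). Consider the following conditions at scale $k$.

1. $d_k(x)\le\epsilon_k$ for all $x\in K$.
2. $d(y,K)\le d_k(y)+\epsilon_k$ for all $y\in\mathbb X$.
3. $d_k(p)\ge\epsilon_k/c$ for all $p\in P$.

The set $P$ is an *$\epsilon_k$-noisy sample* of $K$ if 1 and 2 hold. It is a *uniform $(\epsilon_k,c)$-noisy sample* if all three hold, and a *weak uniform* one if 1 and 3 hold.

We say that $P$ satisfies $U(c,k_0)$ if it is a uniform $(\epsilon_{k_0},c)$-noisy sample of $K$ at scale $k_0$ and a weak uniform $(\epsilon_k,c)$-noisy sample at every scale $k>k_0$. The hypothesis of [3, Theorem 4.1] is $U(2,k_0)$.

**Adaptive sampling conditions.** Let $f:K\to(0,\infty)$ be a feature size function. The *adaptive* versions of the notions above replace $\epsilon_k$ in Conditions 1, 2 and 3 by $\epsilon_kf(x)$, $\epsilon_kf(\bar y)$ and $\epsilon_kf(\bar p)$ respectively. The adaptive Hausdorff distance $\delta_H^f(Q,K)$ is the infimum of the numbers $\delta$ such that
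$$d(q,K)\le\delta f(\bar q)\ \text{ for all }q\in Q,\qquad d(x,Q)\le\delta f(x)\ \text{ for all }x\in K.$$
The non-adaptive case is $f\equiv1$. In [3], $f$ is required to be $1$-Lipschitz. Our upper bounds do not need this, and our lower bound examples satisfy it.

Condition 1 and the Lipschitz property of $d_k$ give
$$d(x,\hat x)\le\epsilon_kf(x)\quad\text{and}\quad d_k(\hat x)\le2\epsilon_kf(x)\qquad(x\in K).\tag{1}$$

**Local uniformity.** Weak uniformity compares each point of $K$ with all of $P$. We need only the comparisons with nearby points.

**Definition 2.2.** The set $P$ is *locally $c$-uniform along $K$* at scale $k$ if
$$d_k(x)\le c\,d_k(q)\qquad\text{for all }x\in K\text{ and }q\in P\cap B(x,3d_k(x)).$$

A weak uniform $(\epsilon_k,c)$-noisy sample has this property, since $d_k(x)\le\epsilon_k\le c\,d_k(q)$.

The converse fails by an arbitrary factor. Let $K=P$ consist of the vertices of two regular $N$-gons of radii $1$ and $R$, where $N$ is a power of two. If the polygons are far enough apart, then $P$ is locally $2$-uniform at every scale. Indeed, for $k\le N$ each ball $B(x,3d_k(x))$ meets one polygon only, and $d_{2N}$ is constant on $P$ up to a factor close to $1$. Weak uniformity at any scale $2\le k\le N$ requires $c\ge R$.

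Local uniformity also follows from the adaptive Conditions 1 and 3 when $f$ is $1$-Lipschitz and $\epsilon_k<1/6$, with constant $c/(1-6\epsilon_k)$. To see this, note that $d(x,\bar q)\le2d(x,q)\le6\epsilon_kf(x)$, so $f(\bar q)\ge(1-6\epsilon_k)f(x)$.

## 3 Decluttering with a score

We first show how to select points given a function that is small near $K$ and large far from it. Section 4 constructs such a function without knowledge of the scale.

**Definition 3.1.** Let $0<a<\lambda$. A function $\rho:P\to[0,\infty)$ is an *$(a,\lambda)$-score* for $(K,\epsilon,f)$ if

- (S1) $d(x,\hat x)\le\epsilon f(x)$ and $\rho(\hat x)\le a\epsilon f(x)$ for all $x\in K$;
- (S2) $d(p,K)\le\max\{\rho(p),\lambda\epsilon f(\bar p)\}+\epsilon f(\bar p)$ for all $p\in P$.

In the non-adaptive case we threshold the score at a level computed from the data.

> **Algorithm 1: Cut$(P,\rho,\lambda)$**
>
> 1. For each $p\in P$, let $r(p)$ be the minimum of $\rho$ on $P\cap B\big(p,(1+2/\lambda)\rho(p)\big)$.
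> 2. Let $r=\max_{p\in P}r(p)$.
> 3. Return $Q=\{q\in P:\rho(q)\le r\}$.

The first lemma says that every point is either close to $K$ or has a point of small score in its ball.

**Lemma 3.2.** *Let $\rho$ be an $(a,\lambda)$-score for $(K,\epsilon,f)$, let $p\in P$, and put $e=\epsilon f(\bar p)$.*

*(i) If $\rho(p)\le\lambda e$, then $d(p,K)\le(\lambda+1)e$.*

*(ii) If $\rho(p)>\lambda e$, then some $q\in P$ has $\rho(q)\le ae$ and $d(p,q)<(1+2/\lambda)\rho(p)$.*

*Proof.* Part (i) follows from (S2). For (ii), take $x=\bar p$ and $q=\hat x$. Then $\rho(q)\le ae$ by (S1), and
$$d(p,q)\le d(p,K)+e\le\rho(p)+2e<(1+2/\lambda)\rho(p).\qquad\square$$

**Theorem 3.3.** *If $\rho$ is an $(a,\lambda)$-score for $(K,\epsilon,1)$, then the output of Cut satisfies*
$$\delta_H(Q,K)\le\Big(1+\max\Big\{\lambda,\frac{a(\lambda+2)}{\lambda}\Big\}\Big)\epsilon.$$

*Proof.* If $\rho(p)\le\lambda\epsilon$, then $r(p)\le\rho(p)\le\lambda\epsilon$. Otherwise $r(p)\le a\epsilon\le\lambda\epsilon$ by Lemma 3.2(ii). Hence $r\le\lambda\epsilon$, and Lemma 3.2(i) puts every point of $Q$ within $(\lambda+1)\epsilon$ of $K$.

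Conversely, let $x\in K$. A point $q$ attaining $r(\hat x)$ belongs to $Q$, and (S1) gives $d(x,q)\le\epsilon+(1+2/\lambda)a\epsilon$. $\square$

**Adaptive case.** A single threshold is unsuitable when $f$ varies. Instead we reject a point if the score drops too steeply from it to some other point.

> **Algorithm 2: LocalCut$(P,\rho,a,\lambda)$**
>
> 1. Let $\alpha=(\lambda+2)/(\lambda-a)$.
> 2. Return $Q=\{p\in P:\ \alpha\rho(p)\le\alpha\rho(q)+d(p,q)\text{ for all }q\in P\}$.

**Theorem 3.4.** *If $\rho$ is an $(a,\lambda)$-score for $(K,\epsilon,f)$, then the output of LocalCut satisfies*
$$\delta_H^f(Q,K)\le\Big(1+\max\Big\{\lambda,\frac{a(\lambda+2)}{\lambda-a}\Big\}\Big)\epsilon.$$

*Proof.* Suppose that $\rho(p)>\lambda\epsilon f(\bar p)$, and take $q$ from Lemma 3.2(ii). Then $\rho(q)<(a/\lambda)\rho(p)$, so
$$\alpha(\rho(p)-\rho(q))>(1+2/\lambda)\rho(p)>d(p,q).$$
Thus $p\notin Q$. By Lemma 3.2(i), every $p\in Q$ therefore satisfies $d(p,K)\le(\lambda+1)\epsilon f(\bar p)$.

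Conversely, let $x\in K$, and let $q\in P$ minimize $\alpha\rho(q)+d(\hat x,q)$. For every $w\in P$,
$$\alpha\rho(q)\le\alpha\rho(w)+d(\hat x,w)-d(\hat x,q)\le\alpha\rho(w)+d(q,w),$$
so $q\in Q$. Comparing $q$ with $\hat x$ gives $d(\hat x,q)\le\alpha\rho(\hat x)$. Hence $d(x,q)\le(1+\alpha a)\epsilon f(x)$ by (S1). $\square$

These theorems already improve the constant $7$ in [3, Theorems 3.3 and 3.7].

**Corollary 3.5.** *Given $k$ and an $\epsilon_k$-noisy sample $P$ of $K$, one can compute $Q\subseteq P$ with $\delta_H(Q,K)\le(2+\sqrt5)\epsilon_k$. For an $\epsilon_k$-adaptive noisy sample, one can obtain $\delta_H^f(Q,K)\le(3+2\sqrt2)\epsilon_k$.*

*Proof.* By (1) and Condition 2, $d_k$ is a $(2,\lambda)$-score for every $\lambda>2$. Use $\lambda=1+\sqrt5$ in Theorem 3.3 and $\lambda=2+2\sqrt2$ in Theorem 3.4. $\square$

## 4 Parameter-free decluttering

When the scale $k_0$ is unknown, we need a substitute for $d_{k_0}$. Fix $\lambda>0$. We say that $q\in P$ *dominates* $p\in P$ at scale $k$ if
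$$d_k(q)<\frac2\lambda\,d_k(p)\qquad\text{and}\qquad d(p,q)<\Big(1+\frac2\lambda\Big)d_k(p).$$
Define
$$\rho_\lambda(p)=\max\{d_k(p):\ p\text{ is dominated at scale }k\},$$
with $\rho_\lambda(p)=0$ if $p$ is never dominated.

The constants below depend on a uniformity constant $c\ge2$ that is built into the algorithm. The setting of [3] is $c=2$, and Section 5 shows that some value must be fixed. Let $\lambda_1$ and $\lambda_2$ be the positive solutions of
$$\lambda_1(\lambda_1-2c)=\lambda_1+2,\qquad\lambda_2(\lambda_2-2c-1)=\lambda_2+2.\tag{2}$$
Since $\lambda_i=2c+i+2/\lambda_i$, we have
$$2c+1<\lambda_i<2c+3\le4c-1\qquad(i=1,2).\tag{3}$$
Put
$$C_1(c)=\lambda_1+1=\frac{2c+3+\sqrt{4c^2+4c+9}}2,\qquad C_2(c)=\lambda_2+1=c+2+\sqrt{c^2+2c+3}.$$

> **Algorithm 3**
>
> **ScoreCut$(P)$:** return Cut$(P,\rho_{\lambda_1},\lambda_1)$.
>
> **AdaptiveScoreCut$(P)$:** return LocalCut$\big(P,\rho_{\lambda_2},\lambda_2/(\lambda_2-2c),\lambda_2\big)$.

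**Theorem 4.1.** *Let $P$ be locally $c$-uniform along $K$ at every scale larger than some scale $k_0$.*

*(i) If $P$ is an $\epsilon$-noisy sample of $K$ at scale $k_0$, then ScoreCut returns $Q\subseteq P$ with $\delta_H(Q,K)\le C_1(c)\,\epsilon$.*

*(ii) If $P$ is an $\epsilon$-adaptive noisy sample of $K$ at scale $k_0$, then AdaptiveScoreCut returns $Q\subseteq P$ with $\delta_H^f(Q,K)\le C_2(c)\,\epsilon$.*

*Both algorithms run in time $O(n^2\log n)$. In particular, under the hypothesis $U(2,k_0)$ of [3, Theorem 4.1], ScoreCut achieves*
$$\delta_H(Q,K)\le\frac{7+\sqrt{33}}2\,\epsilon_{k_0}.$$

Neither algorithm receives $k_0$, $\epsilon$ or $f$. Part (ii) includes the case $f\equiv1$. So with constant $C_2(2)=4+\sqrt{11}$, one need not even know whether the sample is adaptive.

**Proof for Theorem 4.1.** We show that $\rho_\lambda$ is a score. Lemma 4.2 shows that a distant outlier is dominated at scale $k_0$, which gives (S2). Lemma 4.3 shows that a point near $K$ can be dominated only at scales where its $k$-distance is small, which gives (S1).

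**Lemma 4.2.** *If $P$ is an $\epsilon$-adaptive noisy sample of $K$ at scale $k_0$, then $\rho_\lambda$ satisfies (S2) for every $\lambda>0$.*

*Proof.* Let $p\in P$, $x=\bar p$ and $e=\epsilon f(x)$. By Condition 2, it suffices to show that $d_{k_0}(p)\le\max\{\rho_\lambda(p),\lambda e\}$. Suppose that $d_{k_0}(p)>\lambda e$. By (1) and Condition 2,
$$d_{k_0}(\hat x)\le2e<\frac2\lambda d_{k_0}(p),\qquad d(p,\hat x)\le d_{k_0}(p)+2e<\Big(1+\frac2\lambda\Big)d_{k_0}(p).$$
So $\hat x$ dominates $p$ at scale $k_0$, and $\rho_\lambda(p)\ge d_{k_0}(p)$. $\square$

**Lemma 4.3.** *Assume the hypotheses of Theorem 4.1(ii). Let $2c<\lambda\le4c-1$ and $a=\lambda/(\lambda-2c)$. Then $\rho_\lambda(\hat x)\le a\epsilon f(x)$ for all $x\in K$.*

*Proof.* Put $p=\hat x$ and $e=\epsilon f(x)$. Suppose that $q$ dominates $p$ at a scale $k$ with $d_k(p)>ae$. We have $a>2$, and $d_{k_0}(p)\le2e$ by (1). Hence $k>k_0$.

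Write $d_k(p)=\lambda t$. Then $d(x,p)\le e<(\lambda-2c)t$. Domination means that $d_k(q)<2t$ and $d(p,q)<(\lambda+2)t$. It follows that
$$d_k(x)\ge\lambda t-d(x,p)>2ct>c\,d_k(q)$$
and
$$d(x,q)<(2\lambda+2-2c)t\le6ct<3d_k(x).$$
This contradicts local uniformity at scale $k$. $\square$

**Putting everything together.** Let $\lambda\in\{\lambda_1,\lambda_2\}$ and $a=\lambda/(\lambda-2c)$. By (3), $a<\lambda$ and Lemma 4.3 applies. Together with (1) and Lemma 4.2, this shows that $\rho_\lambda$ is an $(a,\lambda)$-score. We have
$$\frac{a(\lambda+2)}\lambda=\frac{\lambda+2}{\lambda-2c},\qquad\frac{a(\lambda+2)}{\lambda-a}=\frac{\lambda+2}{\lambda-2c-1}.$$
By (2), the first quantity equals $\lambda$ when $\lambda=\lambda_1$, and the second equals $\lambda$ when $\lambda=\lambda_2$. Theorems 3.3 and 3.4 now give (i) and (ii).

Sorting the distances from each point gives all values $d_k(p)$ in time $O(n^2\log n)$. Testing domination takes time $O(n^2)$ per scale, and the selection takes time $O(n^2)$. $\blacksquare$

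**Adaptive case without local uniformity.** The direct adaptive analog of the hypothesis in [3] is the adaptive version of $U(2,k_0)$. It need not give local uniformity at scales where $\epsilon_k$ is large. These scales are also the obstacle identified in [3, Appendix B]. We handle them by choosing $\lambda$ from the data.

Let $\Lambda=\Lambda(P)$ be the least power of two $\Lambda\ge2$ such that
$$\mu_{k/\Lambda}\le\mu_k/16\qquad\text{for every scale }k\ge\Lambda.$$
The largest scale has this property because $\mu_1=0$. So $\Lambda$ exists, and it can be computed from the distances in $P$.

**Theorem 4.4.** *Suppose that $P$ satisfies the adaptive version of $U(2,k_0)$. Then $Q=\mathrm{LocalCut}(P,\rho_{32\Lambda},32,32\Lambda)$ satisfies*
$$\delta_H^f(Q,K)\le34\Lambda\,\epsilon_{k_0}.$$
*If every ball of $\mathbb X$ can be covered by $M$ balls of half its radius, then $\Lambda\le4M^6$. In particular, $\Lambda\le2^{O(D)}$ in $\mathbb R^D$.*

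The following lemma takes the place of Lemma 4.3.

**Lemma 4.5.** *Under the hypothesis of Theorem 4.4, with $\lambda=32\Lambda$, we have $\rho_\lambda(p)\le16\,d_{k_0}(p)$ for all $p\in P$.*

*Proof.* Conditions 2 and 3 at scale $k_0$ give $d(w,\bar w)\le3d_{k_0}(w)$ for every $w\in P$. Conditions 1 and 3 then give, at every scale $k\ge k_0$,
$$\tfrac12\epsilon_kf(\bar w)\le d_k(w)\le\epsilon_kf(\bar w)+3d_{k_0}(w).\tag{4}$$

Suppose that $q$ dominates $p$ at a scale $k$ with $R:=d_k(p)>16d_{k_0}(p)$. Then $k>k_0$, and $j=\max\{k_0,k/\Lambda\}$ is a scale smaller than $k$.

We claim that $d_j(p)\le R/2$. This is clear if $j=k_0$. Otherwise $j=k/\Lambda>k_0$, and we choose $w\in P$ with $d_j(w)=\mu_j\le\mu_k/16$. By (4),
$$\epsilon_jf(\bar w)\le2\mu_j\le\frac{\mu_k}8,\qquad\epsilon_kf(\bar w)\ge\mu_k-3\mu_j\ge\frac{13\mu_k}{16}.$$
Hence $\epsilon_j\le\frac2{13}\epsilon_k$. Applying (4) to $p$ at scales $j$ and $k$ gives
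$$d_j(p)\le\frac2{13}\cdot2R+\frac{3R}{16}<\frac R2,$$
which proves the claim.

Put $\gamma=j/k\ge32/\lambda$. Let $J$ consist of the $j$ nearest neighbors of $p$. Among the $k$ nearest neighbors of $q$, choose a set $T$ of $k-j$ points outside $J$. Minkowski's inequality and domination give
$$\Big(\frac1k\sum_{y\in T}d(p,y)^2\Big)^{1/2}\le\sqrt{1-\gamma}\;d(p,q)+d_k(q)\le\Big(\sqrt{1-\gamma}+\frac4\lambda\Big)R.$$
Use $J\cup T$ in the definition of $d_k(p)$, and divide by $R^2$. Since $\lambda\ge64$, we obtain
$$1\le\frac\gamma4+\Big(\sqrt{1-\gamma}+\frac4\lambda\Big)^2\le1-\frac{3\gamma}4+\frac9\lambda\le1-\frac{15}\lambda,$$
a contradiction. $\square$

*Proof of Theorem 4.4.* By (1) and Lemmas 4.2 and 4.5, $\rho_\lambda$ is a $(32,\lambda)$-score for $(K,\epsilon_{k_0},f)$, where $\lambda=32\Lambda\ge64$. The constant in Theorem 3.4 is at most $1+\max\{32\Lambda,66\}\le34\Lambda$.

For the bound on $\Lambda$, let $\Lambda'$ be the power of two in $[2M^6,4M^6)$, and let $k\ge\Lambda'$ be a scale. Choose $z\in P$ with $d_k(z)=\mu_k$. The ball $B(z,2\mu_k)$ contains at least $k/2$ points of $P$, and it is covered by $M^6$ balls of radius $\mu_k/32$. One of these contains at least $k/\Lambda'$ points of $P$. Hence $\mu_{k/\Lambda'}\le\mu_k/16$, and so $\Lambda\le\Lambda'$. In $\mathbb R^D$ one can take $M=5^D$. $\blacksquare$

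## 5 Lower bounds

Each construction in this section gives one input with two valid ground truths that no output can approximate well at the same time.

**The constant is optimal.** Call an algorithm *distance-based* if it selects $Q\subseteq P$ using only the distances within $P$. All algorithms above, and both algorithms of [3], are distance-based.

**Theorem 5.1.** *Let $c\ge2$. Suppose that, in every metric space, an algorithm returns $Q\subseteq P$ with $\delta_H(Q,K)\le C\epsilon_{k_0}$ whenever $U(c,k_0)$ holds.*

*(i) If the algorithm is distance-based, then $C\ge C_1(c)$.*

*(ii) If it is given both $P$ and the whole space $\mathbb X$, then $C\ge2c+2$.*

*Proof.* Let $1\le s<2$ and $\tau=2c+2+2s$. Fix a power of two $k$ so large that
$$k(4c^2-s^2)\ge\tau^2\qquad\text{and}\qquad(2c+s)\sqrt{1-1/k}\ge2c.\tag{5}$$
Let $m$ be a much larger power of two. Let $P$ be the disjoint union of sets $A$, $S$ and $L$ of sizes $m$, $k$ and $m-k-1$. The largest scale is then $m$.

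Form a weighted graph on $P\cup\{u,h,h'\}$ with the following edges:

- an edge of length $1$ from $u$ to each point of $A$;
- an edge of length $2c+1$ from $u$ to $h$;
- edges of length $s$ from both $h$ and $h'$ to each point of $S$;
- edges of length $2c$ from both $h$ and $h'$ to each point of $L$.

Let $\mathbb X_2$ be the vertex set with the shortest path metric, and let $\mathbb X_1$ be its subspace $\mathbb X_2\setminus\{h'\}$. The distances within $P$ are the same in both spaces. They are all at least $2$, so $\mu_j^2\ge4(j-1)/j$ at every scale $j$. Also,
$$d(u,S\cup L)=2c+1+s,\qquad d(h,A)=2c+2,\qquad d(h',A)=\tau.$$

*First ground truth.* Take $K_1=\{u\}$ in $\mathbb X_1$, with $k_0=m$ and $\epsilon_m=1+\eta$ for a given $\eta\in(0,1)$. Conditions 1 and 3 hold because $d_m(u)=1$ and $c\mu_m\ge2$. Condition 2 is clear on $A\cup\{u\}$.

For $y\in\{h\}\cup S\cup L$, we have $d(y,u)=d(y,h)+2c+1\le4c+1$. All but at most $k+1$ points of $P$ are at distance at least $d(y,h)+2c$ from $y$. Thus
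$$d_m(y)\ge(d(y,u)-1)\sqrt{1-(k+1)/m},$$
and Condition 2 holds when $m$ is large. So $U(c,m)$ holds.

*Second ground truth.* Take $K_2=\{u,h'\}$ in $\mathbb X_2$, with $k_0=k$ and $\epsilon_j=d_j(h')$ at each scale $j\ge k$. In particular, $\epsilon_k=s$. Condition 1 holds because $d_j(u)=1\le\epsilon_j$. For Condition 3, (5) gives
$$j\,\epsilon_j^2\le ks^2+4c^2(j-k-1)+\tau^2\le4c^2(j-1)\le j\,c^2\mu_j^2.$$
The first inequality also holds for $j=k$, since $\tau\ge2c$.

It remains to check Condition 2 at scale $k$. The points of $A\cup S$ are within $s$ of $K_2$. For $h$, we have $d(h,K_2)\le2s=d_k(h)+s$. A point $y\in L$ is at distance at least $2c+s$ from the rest of $P$, so (5) gives $d_k(y)\ge2c=d(y,K_2)$. So $U(c,k)$ holds.

*Conclusion.* A distance-based algorithm returns the same set $Q$ in both cases. If $Q$ meets $S\cup L$, then $\delta_H(Q,K_1)\ge2c+1+s$. Otherwise $\delta_H(Q,K_2)\ge\tau$. As $\eta$ is arbitrary,
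$$C\ge\min\Big\{2c+1+s,\ \frac{2c+2+2s}{s}\Big\}.$$
Choose $s=\lambda_1-2c=1+2/\lambda_1$. By (2), both terms equal $\lambda_1+1$, which proves (i).

For (ii), take $s=1$ and use $K_2=\{u,h\}$ in $\mathbb X_1$. The verification above applies with $h$ in place of $h'$. Both ground truths now lie in the same space, and any $Q\subseteq P$ is at Hausdorff distance at least $2c+2$ from one of them. $\square$

A smaller graph shows that $2+\sqrt5$ in Corollary 3.5 is optimal for distance-based algorithms. Take $L=\emptyset$, $|A|=|S|=m$ and $s=(1+\sqrt5)/2$, and give the edge $uh$ length $s+1$. For $y\in S$ we have $d(y,u)=2s+1$ and $d_m(y)=2s\sqrt{1-1/m}$, while $d_m(h)=d_m(h')=s$. So at the same large scale $m$, the set $P$ is a $(1+\eta)$-noisy sample of $\{u\}$ in $\mathbb X_1$ and an $s$-noisy sample of $\{u,h'\}$ in $\mathbb X_2$. Since $d(h',A)=3s+2$, we get $C\ge\min\{2s+1,3+2/s\}=2+\sqrt5$.

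**The adaptive constant is exponential in the dimension.** In the next two theorems the algorithm may know the ambient space and return any subset of it.

**Theorem 5.2.** *Let $D\ge38$. If an algorithm in $\mathbb R^D$ achieves $\delta_H^f(Q,K)\le C\epsilon_{k_0}$ whenever the adaptive version of $U(2,k_0)$ holds with a $1$-Lipschitz $f$, then $C\ge e^{D/18}/4$.*

*Proof.* We use the Gilbert–Varshamov construction. By Hoeffding's inequality, a Hamming ball of radius $D/3$ contains at most a fraction $e^{-D/18}$ of $\{0,1\}^D$. Greedy selection and rescaling therefore give a set $Z\subset\mathbb R^D$ with all pairwise distances in $[1,\sqrt3]$, whose size $N$ is a power of two with $N\ge e^{D/18}/2\ge4$.

Choose a point $b$ with $d(b,Z)=N$, a unit vector $v$, and a small $\eta>0$. Put
$$P'=Z\cup(Z+\eta v),\qquad P=P'\cup\{b,\ b+N\eta v\}.$$
The largest scale is $2N$.

*First ground truth.* Take $K=P$, with $f=1$ on $P'$ and $f=N$ on the other two points. This function is $1$-Lipschitz for small $\eta$. Condition 2 is automatic. Since $d_2(p)=\eta f(p)/\sqrt2$ on $P$, Conditions 1 and 3 hold with $\epsilon_2=\eta$.

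At each scale $k\ge4$ and for each $p\in P$, the ratio $d_k(p)/\big(f(p)\sqrt{1-2/k}\big)$ tends to a number in $[1,\sqrt3]$ as $\eta\to0$. For the two distant points this uses $1+\sqrt3/N\le\sqrt3$. So for small $\eta$, Conditions 1 and 3 hold with $\epsilon_k=1.9\sqrt{1-2/k}$. The hypothesis therefore holds with $k_0=2$.

*Second ground truth.* Take $K=P'$, $f\equiv1$ and $k_0=2N$, with the same $\epsilon_{2N}\in[1.6,1.9]$. Conditions 1 and 3 follow from the estimates just given. For $y\in\mathbb R^D$, the two points outside $P'$ are at distance at least $d(y,P')-N(1+\eta)$ from $y$. A root mean square is at least the mean, so $d_{2N}(y)\ge d(y,P')-(1+\eta)$. This gives Condition 2.

By the first guarantee, $d(b,Q)\le C\eta N$. By the second, every point of $Q$ is within $1.9\,C$ of $P'$. Hence $N-\eta\le C\eta N+1.9\,C$. Letting $\eta\to0$ gives $C>N/2$. $\square$

These examples have $\Lambda\le2N$, so the linear dependence on $\Lambda$ in Theorem 4.4 is also of the right order.

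**One scale is not enough.** Finally we drop all assumptions on the larger scales.

**Theorem 5.3.** *Suppose that there are finite numbers $\Gamma_k$ such that a parameter-free algorithm achieves $\delta_H(Q,K)\le\Gamma_k\epsilon_k$ whenever $P\subset\mathbb R$ is a uniform $(\epsilon_k,2)$-noisy sample of $K$ at scale $k$. Then $\Gamma_k\ge k/2-1$ for every power of two $k\ge8$. Conversely, in every metric space, returning $P$ achieves $\Gamma_k=4k$.*

*Proof.* Let $N=k/2$, $W=N^2/2$ and $0<\eta\le1/4$. Put
$$P'=\{i,\ i+\eta:\ i=0,\dots,N-1\},\qquad P=P'\cup\{W-\eta,\ W\}.$$
Since $d_2=\eta/\sqrt2$ on $P$, the set $P$ is a uniform $(\eta,2)$-noisy sample of itself at scale $2$.

Let $z$ be the mean of $P'$. We check that $P$ is also a uniform $(N/2,2)$-noisy sample of $\{z\}$ at scale $k$.

1. All $k$ points of $P'$ are within $N/2$ of $z$.
2. The mean of any $k$ points of $P$ is within $2W/k=N/2$ of $z$. Hence $d_k(y)\ge|y-z|-N/2$ for every $y\in\mathbb R$.
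3. The last two points are at distance at least $N$ from $P'$, so their $k$-distances exceed $N/4$. For $p\in P'$, the $k$ nearest neighbors form $P'$. Thus $d_k(p)$ is at least the standard deviation of $P'$, which is at least $\sqrt{(N^2-1)/12}\ge N/4$.

The two guarantees give $(N-1)N/2\le W-z\le\Gamma_2\eta+\Gamma_kN/2$. Letting $\eta\to0$ proves the lower bound.

For the converse, let $p\in P$. In the definition of $d_k(p)$, use $p$ itself and $k-1$ other points among the $k$ nearest neighbors of $\bar p$. Minkowski's inequality gives
$$d_k(p)\le\sqrt{1-1/k}\;d(p,K)+\epsilon_k\le\Big(1-\frac1{2k}\Big)d(p,K)+\epsilon_k.$$
Condition 2 then yields $d(p,K)\le4k\epsilon_k$. The other direction of the Hausdorff bound follows from (1). $\square$

In this example, $1/2\le d_j\le W$ on $P$ at every scale $j\ge4$. So the ground truth $K=P$ satisfies $U(N^2,2)$ for every $\eta$, while $\{z\}$ satisfies $U(2,k)$. An algorithm with a finite constant for $c=N^2$ therefore has constant at least $N-1$ for $c=2$. Hence no single algorithm has a finite constant for every $c$, and a bound on $c$ must be built in.

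## 6 Discussions

Theorems 4.1 and 5.1 determine the best constant for distance-based parameter-free denoising in general metric spaces, for every $c\ge2$. The constant is the same under global and local uniformity. The extremal examples are graph metrics, so a smaller constant may be possible in Euclidean space.

For locally $2$-uniform adaptive samples, the best distance-based constant lies between $(7+\sqrt{33})/2$ and $4+\sqrt{11}$. We do not know its exact value. All our results are worst-case guarantees, and we have not compared the algorithms with those of [3] experimentally.
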